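# SHARP OVERLAP GUARANTEES FROM JOINT INCLUSION PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a survey is redesigned, that $m$ primary sampling units (PSUs) are to be selected from a new stratum, and that no inclusion probability of order $m$ or less decreases. If the initial sample always has $k\le m$ PSUs in the stratum, we show that an expected overlap of $k/(m-k+1)$ can be achieved. For all $k$ and $m$ we construct designs for which no procedure achieves more. Thus adding one PSU to the sample can force out half of the old PSUs, and doubling the sample can leave fewer than one of them on average. The same value is approached when the initial sample is a simple random sample from a large stratum. The sharp guarantee extends to initial samples of random size and to probabilities that decrease by a bounded factor.

We also determine how much the reduced-size procedure of Ernst and Ikeda can lose, relative to the optimal procedure, when none of these probabilities decreases. The supremum is $1/4$ PSU for $m=2$ and $1/(m+1)$ PSU for $m\ge3$. Under the same condition, the coefficient $1/2$ in their loss bound for $m=2$ is replaced by the best possible value, $1/3$.

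KEYWORDS: Coupling; Inclusion probabilities; Sample coordination; Transportation problem.

## 1. INTRODUCTION

Since Keyfitz (1951), statisticians redesigning a survey have sought to keep as many of the old PSUs as the new selection probabilities allow. Causey, Cox and Ernst (1985) showed that the largest expected overlap is the value of a transportation problem, whose size can be exponential in the number of PSUs. Ernst and Ikeda (1994) replaced it by a much smaller problem, at some cost in overlap, and used the resulting procedure to redesign the Survey of Income and Program Participation.

For two PSUs per stratum, Ernst and Ikeda also gave guarantees that can be evaluated without solving either problem. These depend on a parameter $\lambda$, the smallest ratio of a new inclusion probability to the corresponding initial one, truncated at 1. One guarantee bounds the overlap from below, and another bounds the cost of the size reduction from above. They observed that the bounds can be far from the true values but would not be easy to tighten. Although they extended their procedure to $m$ PSUs per stratum, they did not extend these bounds.

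This leaves two questions. First, how much overlap does a comparison of inclusion probabilities guarantee? If every set of PSUs is at least as likely to be in the new sample as in the old, one might expect that a fixed fraction of the old sample can be kept. We find the exact guarantee for every $m$, and it shows this expectation to be false.

Second, how much of the shortfall can be due to the size reduction? For $\lambda=1$ we find the exact worst case, which is at most a quarter of a PSU. For such designs the optimal overlap can be very small, but the reduced-size procedure always comes close to it.

Section 2 contains notation and earlier results. Section 3 presents a sequential selection procedure that requires no linear programming. The sharp bounds are stated in Section 4. In Section 5 we show that small overlaps also occur when the initial design is a standard one. The longer proofs are in the appendices.

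## 2. REVIEW OF PRIOR OVERLAP BOUNDS

Label the PSUs in a new stratum $S$ by $1,\dots,n$. Let $I$ and $N$ be the sets of these PSUs in the initial and new samples. The size of $N$ is a constant $m$, while that of $I$ may be random. For a set $T$ of PSUs put
$$p_T=P(T\subset I),\qquad \pi_T=P(T\subset N),$$
and let $\lambda$ be the largest number in $[0,1]$ such that
$$\pi_T\ge\lambda p_T\quad\text{whenever }1\le|T|\le m .$$

An overlap procedure is a joint distribution of $I$ and $N$ with the two given marginal distributions. Its expected overlap is $E|I\cap N|$. Write $\Omega_O$ for the optimal value and $\Omega_I=\sum_i p_i\pi_i$ for the value under independent selection.

We make no assumption on the distribution of $I$ unless one is stated. Any distribution with $|I|\le m'$ arises from a single initial stratum with $m'$ sample PSUs, the remaining sample PSUs lying outside $S$.

### 2.1 The Bounds of Ernst and Ikeda

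Fix an ordering of the $m$-subsets of $S$. The *associated set* $I^*$ is the first of them contained in $I$, or $I$ itself if $|I|<m$. The reduced-size procedure maximizes $E|I\cap N|$ among procedures in which the selection of $N$ depends on $I$ only through $I^*$. Denote its value by $\Omega_R$. Every joint distribution of $I^*$ and $N$ with the correct marginals defines such a procedure, and hence satisfies
$$E|I^*\cap N|\le\Omega_R. \tag{2.1}$$

Let $\mu_k=P(|I^*|=k)$, so that $\mu_m=P(|I|\ge m)$, and put $U=E|I^*|$. Clearly $\Omega_R\le\Omega_O\le U$. For two PSUs per stratum in both designs, Theorems 4.3(a) and 4.4(a) of Ernst and Ikeda state that
$$\Omega_R\ge\lambda(2\mu_2+\mu_1/2), \tag{2.2}$$
$$\Omega_O-\Omega_R\le 2(1-\lambda)\mu_2+(1-\lambda/2)\mu_1. \tag{2.3}$$
They show that (2.2) is nearly attained at $\lambda=1$ with $(\mu_1,\mu_2)$ close to $(1/2,1/4)$. They also show that the loss in (2.3) can approach 2 as $\lambda\to0$. When $\lambda=1$, the right side of (2.3) is $\mu_1/2$.

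Only Theorem 4.5 below depends on their particular ordering, and it uses only the following property. The $m$-sets are listed in blocks, each having a fixed $(m-1)$-set $Q$ and a pool $F$ of further PSUs. Elements $j$ are removed from the pool one at a time, and $Q\cup\{j\}$ is listed when $j$ is removed. This set is the associated set exactly when $Q\cup\{j\}\subset I\subset Q\cup F$, where $F$ is the pool just before the removal. The element removed maximizes
$$\frac{\pi_{Q\cup\{j\}}}{P(Q\cup\{j\}\subset I\subset Q\cup F)}. \tag{2.4}$$
See their Section 3.1 for $m=2$ and their Section 3.2 for larger $m$. The treatment of ties and of zero denominators will not matter.

### 2.2 Related Work

Ernst (1999) reviews overlap procedures. Matei and Tillé (2005) and Matei and Skinner (2009) study the attainment of the upper bound $\sum_i\min\{p_i,\pi_i\}$. We know of no earlier extension of (2.2) to general $m$.

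The condition $p_T\le\pi_T$ has been studied in combinatorics when $N$ is a Bernoulli sample. The distribution of $I$ is then called *spread*. Li (2026, Theorem 1.19) proved that if $p_T\le c^{|T|}$ for all $T$, then $I$ can be covered by two dependent Bernoulli samples of rate $c$. One of them must contain at least half of $I$ on average. Corollary 4.3 gives the sharp counterpart for arbitrary designs of fixed size, where no bounded number of samples suffices.

## 3. A SEQUENTIAL OVERLAP PROCEDURE

The procedure keeps a random number of old PSUs and then completes the sample one PSU at a time. The completion uses residual probabilities, as in Keyfitz (1951). The device of making two random sequences share an initial segment is known from maximal agreement couplings (Völlering 2016) and from speculative decoding (Sun et al. 2024). Here it is applied to the two samples listed in random order.

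### 3.1 The Algorithm

We allow a separate ratio for each order of inclusion probability. Put $a_T=P(T\subset I^*)$, and let $\lambda_1,\dots,\lambda_m$ be nonnegative numbers such that
$$d_T:=\pi_T-\lambda_{|T|}a_T\ge0,\qquad 1\le|T|\le m. \tag{3.1}$$
With $(k)_t=k(k-1)\cdots(k-t+1)$, define
$$r_{kt}=\lambda_t\frac{(k)_t}{(m)_t}.$$
We require that
$$1\ge r_{k1}\ge\dots\ge r_{km}\quad\text{whenever }\mu_k>0. \tag{3.2}$$
Every nonincreasing sequence $\lambda_t$ in $[0,1]$ satisfies (3.2). Since $a_T\le p_T$, the choice $\lambda_1=\dots=\lambda_m=\lambda$ satisfies both conditions.

Given $I^*$, of size $k$, the new sample is selected as follows.

1. Draw $\tau\in\{0,\dots,k\}$ with $P(\tau\ge t)=r_{kt}$ for $t\ge1$.
2. Begin a list with $\tau$ PSUs drawn successively from $I^*$, with equal probabilities and without replacement.
3. While the set $T$ of listed PSUs has fewer than $m$ elements, append a PSU $j\notin T$ with probability proportional to $d_{T\cup\{j\}}$.

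### 3.2 An Example

Let $m=3$, and let $S$ consist of nine PSUs in a $3\times3$ array and three extra PSUs. The initial sample is one of the nine pairs lying in a row, each with probability $1/9$. The new design is given in Table 1.

Table 1. A New Design for Which No Inclusion Probability Decreases

| Type of new sample | Number of samples | Probability of each | Largest possible overlap |
|:--|:-:|:-:|:-:|
| A row | 3 | 1/9 | 2 |
| A column | 3 | 1/9 | 1 |
| The extra PSUs | 1 | 1/3 | 0 |

In both designs a PSU in the array has inclusion probability $2/9$, and a pair in a row has inclusion probability $1/9$. Hence $\lambda=1$. With all $\lambda_t=1$, the variable $\tau$ is uniform on $\{0,1,2\}$. Step 3 completes a row when $\tau=2$, completes a column when $\tau=1$, and selects the extra PSUs when $\tau=0$. The expected overlap is 1, and the last column of the table shows that this is optimal.

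### 3.3 Validity of the Procedure

**Theorem 3.1.** *Under (3.1) and (3.2), the procedure is well defined with probability 1, and the set it selects has the distribution of $N$.*

*Proof:* Let $x$ be a sequence of $t\le m$ distinct PSUs, forming the set $T$. We show by induction on $t$ that the list begins with $x$ with probability $\pi_T/(m)_t$. This is trivial for $t=0$.

For $t\ge1$, the probability that Step 2 alone produces a list beginning with $x$ is
$$\sum_{k\ge t}P(|I^*|=k,\ T\subset I^*)\frac{r_{kt}}{(k)_t}=\frac{\lambda_ta_T}{(m)_t}. \tag{3.3}$$

Suppose that the assertion holds for $x$, where $t<m$. Because $N$ has size $m$, we have $\sum_{j\notin T}\pi_{T\cup\{j\}}=(m-t)\pi_T$. The probability that Step 3 is called on to extend $x$ is therefore
$$\frac{\pi_T}{(m)_t}-\sum_{j\notin T}\frac{\lambda_{t+1}a_{T\cup\{j\}}}{(m)_{t+1}}
=\sum_{j\notin T}\frac{d_{T\cup\{j\}}}{(m)_{t+1}}.$$
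This is zero if all the weights in Step 3 vanish. In any case, the probability that $x$ is reached and then extended by $j$ in Step 3 is $d_{T\cup\{j\}}/(m)_{t+1}$. Adding (3.3) for the extended sequence gives $\pi_{T\cup\{j\}}/(m)_{t+1}$, which completes the induction.

The theorem follows by summing over the $m!$ orderings of each $m$-set. ∎

## 4. SHARP BOUNDS ON THE EXPECTED OVERLAP AND ON THE LOSS FROM SIZE REDUCTION

We begin with the extension of (2.2).

**Theorem 4.1.** *For every ordering, (3.1) and (3.2) imply*
$$\Omega_R\ge\sum_{k=1}^m\mu_k\sum_{t=1}^k\lambda_t\frac{(k)_t}{(m)_t}. \tag{4.1}$$
*In particular, every overlap problem satisfies*
$$\Omega_R\ge\lambda\sum_{k=1}^m\frac{k}{m-k+1}\,\mu_k. \tag{4.2}$$

*Proof:* The procedure of Section 3 gives $|I^*\cap N|\ge\tau$, and $E\tau$ is the right side of (4.1). Now apply (2.1).

To obtain (4.2), shuffle $k$ PSUs together with $m-k$ blanks. The first $t$ positions contain no blank with probability $(k)_t/(m)_t$. Each PSU precedes all the blanks with probability $1/(m-k+1)$. Computing the expected number of such PSUs in both ways gives
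$$\sum_{t=1}^k\frac{(k)_t}{(m)_t}=\frac{k}{m-k+1}. \tag{4.3}$$
Now take all $\lambda_t=\lambda$. ∎

For $m=2$, (4.2) is (2.2), but (4.1) can be stronger. In the three-PSU example of Ernst and Ikeda we may take $\lambda_1=1$ and $\lambda_2=20/21$, obtaining $\Omega_R\ge1.596$. The better of the two bounds in their Theorem 4.3 is $1.360$, independent selection gives $1.39$, and the true value is $1.725$.

The coefficients in (4.2) fall off rapidly as $k$ decreases from $m$. Our main construction shows that this cannot be avoided, even by the optimal procedure.

**Theorem 4.2.** *Let $m\ge1$, let $(\mu_0,\dots,\mu_m)$ be any probability vector, and let $\lambda_1,\dots,\lambda_m\ge0$ satisfy (3.2). There is an overlap problem with $P(|I|=k)=\mu_k$ for $0\le k\le m$ such that*

*(a) $\pi_T=\lambda_{|T|}p_T$ for every nonempty $T$ with $p_T>0$;*

*(b) both $\Omega_O$ and $\Omega_R$ equal the right side of (4.1).*

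*Proof:* See Appendix A.

Consequently (4.2) is the best lower bound that can be expressed in terms of $\lambda$ and the $\mu_k$. In particular, (2.2) is attained for all possible values of $\lambda,\mu_1,\mu_2$.

For $\lambda=1$ and an initial sample of fixed size $k$, the exact guarantee is $k$ when $m=k$. It drops to $k/2$ when $m=k+1$, and to $k/(k+1)$ when $m=2k$. The denominator $m-k+1$ is also an exact covering number.

**Corollary 4.3.** *Suppose that $\lambda=1$ and that $|I|=k$ always, where $1\le k\le m$. Then $I$ can be coupled with $m-k+1$ samples, each distributed as $N$, whose union contains $I$ with probability 1. For every such $k$ and $m$ there is a problem with $\lambda=1$ for which fewer samples do not suffice.*

*Proof:* Shuffle $I$ with $m-k$ blanks. The blanks cut the PSUs into $m-k+1$ lists, some possibly empty. Given $I$, the order of the PSUs is uniform, and the vector of list lengths is independent of this order and uniform among nonnegative integer vectors with sum $k$. All the lists therefore have the same distribution as the first. That is the distribution produced by Steps 1 and 2 with all $\lambda_t=1$. Complete each list by Step 3 and apply Theorem 3.1.

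For the converse, use Theorem 4.2 with $\mu_k=1$ and all $\lambda_t=1$. Each new sample contains at most $k/(m-k+1)$ elements of $I$ on average, so at least $m-k+1$ samples are needed. ∎

We next consider the loss due to the size reduction.

**Theorem 4.4.** *The following hold for every ordering.*

*(a) If $m\ge2$ and $\lambda>0$, then $\displaystyle\Omega_O-\Omega_R\le\frac1{(m+1)\lambda}$.*

*(b) If $m=2$ and $\lambda=1$, then $\Omega_O-\Omega_R\le\min\{\mu_1/3,\ \mu_2\}\le1/4$.*

*Proof:* See Appendix B.

At $\lambda=1$ the constants are best possible, even for the ordering that Ernst and Ikeda designed to keep the loss small.

**Theorem 4.5.** *Use the ordering of Ernst and Ikeda, with any rule for ties, and consider problems with $\lambda=1$.*

*(a) The supremum of $\Omega_O-\Omega_R$ is $1/4$ for $m=2$ and $1/(m+1)$ for each $m\ge3$. It is approached by initial designs with $m+1$ PSUs per stratum.*

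*(b) If both designs have two PSUs per stratum and the initial strata are sampled independently, the supremum of $(\Omega_O-\Omega_R)/\mu_1$ over problems with $\mu_1>0$ is $1/3$.*

*Proof:* See Appendix C.

## 5. APPLICATION TO STANDARD INITIAL DESIGNS

The construction for Theorem 4.2 has a specially chosen initial design, exponentially many PSUs, and some PSUs with $p_i=0$. None of these features is needed for the overlap to be small.

In this section we assume that
$$p_T\le\prod_{i\in T}p_i\quad\text{for all }T. \tag{5.1}$$
This holds for simple random sampling and for independent strata with one sample PSU each. It also holds for independent strata with two sample PSUs each, provided that $p_{\{i,j\}}\le p_ip_j$ within strata.

**Theorem 5.1.** *Assume (5.1). Let $\pi^0_T$ be the inclusion probabilities of a reference design of size $m$, and let $1\ge r_1\ge\dots\ge r_m\ge0$ satisfy $p_T\le r_{|T|}\pi_T^0$ for $1\le|T|\le m$. Put*
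$$h=1+(r_1+\dots+r_m)\ln n.$$
*There is a new design of size $m$, with $\lambda=1$ and with $\pi_T=\pi^0_T$ whenever $r_{|T|}=1$, for which*
$$\Omega_O\le\inf_{b>0}\frac{h+(e^b-1)\Omega_I}{b}\le\left(\sqrt{\Omega_I}+\sqrt h\right)^2. \tag{5.2}$$

*Proof:* See Appendix D.

**Corollary 5.2.** *Let $I$ be a simple random sample of $k$ of the $n$ PSUs, where $1\le k\le m\le n$. Put $\rho=k/(m-k+1)$, and let $W$ be the minimum of $\Omega_O$ over new designs of size $m$ with $\lambda=1$. Then*
$$\max\left\{\rho,\frac{km}n\right\}\le W\le\min\left\{\frac{2+\rho\ln n}{\ln(1+n/(km))},\ \left(\sqrt{\frac{km}n}+\sqrt{1+\rho\ln n}\right)^2\right\}.$$

*Proof:* Every new design has $\Omega_I=km/n$, which with (4.2) gives the lower bound. For the upper bounds, take simple random sampling as the reference design and $r_t=(k)_t/(m)_t$. By (4.3), $h=1+\rho\ln n$. Now use (5.2), with $b=\ln(1+n/(km))$ for the first bound. ∎

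Thus $W\to\rho$ as $n\to\infty$ with $k$ and $m$ fixed. At the other extreme, if $km/n$ grows faster than $1+\rho\ln n$, then $W/\Omega_I\to1$. In that range the optimal procedure can be asymptotically no better than independent selection. We have not determined $W$ between these ranges.

For a numerical illustration, let $n=10^6$, $k=1000$ and $m=2000$. If the new design is simple random sampling, all 1000 old units can be kept. Now apply Theorem 5.1 with $r_1=r_2=1$, with $r_t=2^{-t}$ for $t\ge3$, and with $b=2$. The resulting design has the same first- and second-order inclusion probabilities as simple random sampling of size 2000, and hence the same variance for every Horvitz–Thompson estimator. No inclusion probability of any order is below its initial value. Nevertheless $\Omega_O<23$.

Independence of the initial strata does not remove the difficulty. Let $S$ be the union of $k$ independently sampled one-PSU strata, with all $p_i\le1/2$. As reference design, select two PSUs from each of these strata, independently between strata and with $\pi_i^0=2p_i$. Taking $r_1=1$ and $r_t=2^{-t}$ for $t\ge2$ gives a design on $S$ with $m=2k$, $\lambda=1$ and $\pi_i=2p_i$, for which (5.2) holds with $h\le1+1.5\ln n$.

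In summary, (4.2) is exactly what $\lambda$ and the $\mu_k$ guarantee about the overlap, and Theorem 4.5 gives the exact worst-case cost of the size reduction when $\lambda=1$. The extremal new designs are artificial. Better guarantees for designs in common use would have to rely on further properties of those designs. The sharp form of (2.3) for $0<\lambda<1$ is not settled here.

## APPENDIX A: PROOF OF THEOREM 4.2

The construction uses Vandermonde vectors, as in the standard construction of $t$-wise independent variables (Joffe 1974). Let $q>m$ be prime. The PSUs are the nonzero vectors of $\mathbb F_q^m$, together with a set $Z$ of $m$ extra PSUs. Let $L_t$ be the number of linearly independent sets of $t$ vectors.

To select $I$, choose $k$ with probability $\mu_k$, and then choose a linearly independent $k$-set uniformly. A nonempty $T$ has $p_T=0$ unless it is a linearly independent set of vectors. The invertible linear maps act transitively on independent $t$-sets, so for such a set
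$$p_T=\frac1{L_t}\sum_k\mu_k\binom kt. \tag{A.1}$$

For $1\le s\le m$ let
$$C_s=\{(u,u^2,\dots,u^s,0,\dots,0):u=1,\dots,m\}.$$
These $m$ distinct vectors lie in a space of dimension $s$. Any $s$ of them are independent, by the Vandermonde determinant. Thus $C_s$ has $\binom mt$ independent $t$-subsets if $t\le s$, and none if $t>s$.

Put $R_t=\sum_k\mu_kr_{kt}$ for $1\le t\le m$, with $R_0=1$ and $R_{m+1}=0$. By (3.2) this sequence is nonincreasing. To select $N$, choose $s\in\{0,\dots,m\}$ with probability $R_s-R_{s+1}$. If $s=0$, let $N=Z$. Otherwise let $N=gC_s$, where $g$ is a uniformly distributed invertible linear map.

The map $g$ carries each independent $t$-subset of $C_s$ to a uniformly distributed independent $t$-set, and distinct subsets have distinct images. Hence, for an independent $t$-set $T$,
$$\pi_T=\frac{R_t}{L_t}\binom mt=\frac{\lambda_t}{L_t}\sum_k\mu_k\binom kt=\lambda_tp_T$$
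by (A.1). This proves (a).

Assign rank 0 to $Z$. Since $I$ is linearly independent, $|I\cap N|\le\operatorname{rank}N$ for every possible pair of samples. Consequently
$$\Omega_O\le E(\operatorname{rank}N)=\sum_{t=1}^mR_t,$$
which is the right side of (4.1). Here $I^*=I$, so (a) implies (3.1). Theorem 4.1 and the inequality $\Omega_R\le\Omega_O$ now give (b). ∎

## APPENDIX B: PROOF OF THEOREM 4.4

*Proof of (a).* We always have $|I\cap N|\le|I^*\cap N|+(|I|-m)^+$. Taking expectations under an optimal procedure and using (2.1) gives
$$\Omega_O-\Omega_R\le E(|I|-m)^+ .$$

For $d\ge1$ we have $\binom{m+d}m\ge(m+1)d$. Indeed, equality holds at $d=1$, and passing from $d$ to $d+1$ increases the left side by $\binom{m+d}{m-1}\ge\binom{m+1}2\ge m+1$. Therefore
$$(m+1)E(|I|-m)^+\le E\binom{|I|}m=\sum_{|T|=m}p_T\le\frac1\lambda\sum_{|T|=m}\pi_T=\frac1\lambda .$$

*Proof of (b).* We first construct a joint distribution of $I^*$ and $N$. Retain $I^*$ whenever it is a pair. Each pair $B$ then has unused new probability $\pi_B-P(I^*=B)$, which is nonnegative because $\lambda=1$.

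Next, assign as much as possible of the probabilities $P(I=\{i\})$ to pairs containing $i$, within these unused amounts. By the max-flow min-cut theorem, the total assigned is
$$\min_{X\subset S}\Big\{\sum_{i\notin X}P(I=\{i\})+\sum_{B\cap X\ne\varnothing}\big(\pi_B-P(I^*=B)\big)\Big\}=\mu_1-D,$$
where, for a minimizing set $X$ that we now fix,
$$D=P(I^*\cap X\ne\varnothing)-P(N\cap X\ne\varnothing).$$
Assigning the remaining probability arbitrarily gives
$$\Omega_R\ge2\mu_2+\mu_1-D=U-D. \tag{B.1}$$

Let $G$ be the event that $I^*\cap X\ne\varnothing$ and $|I\setminus X|\ge2$, and put $z=P(G)\le\mu_2$. Under any procedure, with probability at least $D-z$ the set $I^*$ meets $X$, the set $N$ misses $X$, and $G$ fails. In that event
$$|I\cap N|\le|I\setminus X|\le|I^*|-1,$$
as is seen by considering $|I^*|=1$ and $|I^*|=2$ separately. Since $|I\cap N|\le|I^*|$ always, it follows that $\Omega_O\le U-(D-z)^+$. With (B.1), this yields
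$$\Omega_O-\Omega_R\le\min\{D,z\}. \tag{B.2}$$

Finally, let $\phi(A)=|A\cap X|\,(1+|A\setminus X|)$. This counts the elements of $A$ in $X$, together with the pairs in $A$ having exactly one element in $X$. Hence $\lambda=1$ implies
$$E\phi(I)\le E\phi(N)=2P(N\cap X\ne\varnothing).$$
When $I^*$ meets $X$, the value $\phi(I)$ is 1 if $|I|=1$, at least 2 if $|I|\ge2$, and at least 3 on $G$. Thus
$$E\phi(I)\ge2P(I^*\cap X\ne\varnothing)-\mu_1+z.$$
The last two inequalities give $2D+z\le\mu_1$. By (B.2), the loss is at most $\min\{\mu_1/3,\mu_2\}$. This is at most $1/4$ because $\mu_1+\mu_2\le1$. ∎

## APPENDIX C: PROOF OF THEOREM 4.5

The upper bounds are in Theorem 4.4. For the lower bounds we give three examples, each depending on a large integer $q$.

In each example $|I|\le m+1$, and a possible initial sample of size $m+1$ is called *large*. The large samples have a common probability $w$, and each has a distinguished element, its *center*. Certain sets are called *marked*. The examples have the following properties.

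(i) $\lambda=1$ and $\Omega_O=U$.

(ii) Supersets of marked sets are marked. Every possible initial sample is marked, and so is every $m$-subset of a large sample that contains its center.

(iii) If $A$ is large with center $c$, then $A\setminus\{c\}$ is unmarked and $\pi_{A\setminus\{c\}}=P(I=A)$.

(iv) If $M$ is the number of $m$-sets that lie in a large sample and contain its center, then $Mw\to0$ as $q\to\infty$.

**Example 1** ($m=2$). Take PSUs $x_1,x_2$ and two further disjoint sets $Y,Y'$ of $q$ PSUs each. Let $y\in Y$ and $y'\in Y'$ be independent and uniform. The initial sample is $\{x_1,y,y'\}$, $\{x_1\}$ or $\{x_2\}$, with probabilities $1/4$, $1/2$ and $1/4$. The new sample is equally likely to be $\{y,y'\}$, $\{x_1,y\}$, $\{x_1,y'\}$ or $\{x_1,x_2\}$. The center is $x_1$, and a set is marked if it contains $x_1$ or $x_2$.

The inclusion probabilities of $x_1$, of $x_2$ and of every pair with $p_T>0$ are unchanged. Those of the other single PSUs are doubled. The value $U=5/4$ is attained by sending the large samples to $\{y,y'\}$, the sample $\{x_2\}$ to $\{x_1,x_2\}$, and the sample $\{x_1\}$ to the remaining pairs. Also $w=1/(4q^2)$ and $M=2q$. Thus (i)–(iv) hold, and $N$ is unmarked with probability $1/4$.

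**Example 2** (two PSUs per stratum in both designs). Use the same PSUs, center and marked sets, with two independent initial strata. The first contributes $\{x_1,y\}$, $\{x_1\}$ or $\{x_2\}$ to $I$, with probabilities $1/4$, $1/2$ and $1/4$. The second contributes $\{y'\}$ or nothing, each with probability $1/2$.

Then $P(|I|=2)=1/2$, and given $|I|\ne2$ the initial sample is distributed as in Example 1. Let the new design be the equal mixture of the new design of Example 1 and the distribution of $I$ given $|I|=2$. Every initial sample of size 2 is marked and can be retained, so (i)–(iv) carry over. Here $\mu_1=3/8$, and $N$ is unmarked with probability $1/8$.

**Example 3** ($m\ge3$). Let the PSUs be the $n$ vertices of a $q$-regular graph with no cycles of length 3 or 4. Incidence graphs of finite projective planes provide such graphs for arbitrarily large $q$. A *star* consists of a vertex, its center, and $m$ of its neighbors. A set is marked if it contains an edge.

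Put $z=1/(m+1)$. Let $I$ be a uniformly chosen star with probability $z$, and a uniformly chosen edge with probability $mz$. Let $N$ be a uniformly chosen star with a uniformly chosen vertex deleted.

If $\sigma_T$ is the probability that a uniform star contains $T$, then
$$\pi_T=(m+1-|T|)\,z\sigma_T.$$
We compare this with $p_T$ in three cases.

- If $T$ is a single vertex, then $p_T=(3m+1)z/n$ and $\pi_T=m(m+1)z/n$.
- If $T$ is an edge, then $\sigma_T=2m/(nq)$. Hence $p_T=2z\sigma_T$, while $\pi_T=(m-1)z\sigma_T$.
- For every other nonempty $T$ of size at most $m$, we have $p_T=z\sigma_T\le\pi_T$.

Since $m\ge3$, it follows that $\lambda=1$.

To attain $U$, generate $N$ from a star as above. If the center was deleted, let $I$ be the whole star. Otherwise let $I$ be a uniformly chosen edge within $N$, which by regularity is a uniform edge of the graph. This proves (i), and (ii) is clear.

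The leaves of a star contain no edge and have only one common neighbor, which gives (iii). Finally, $w=z\big/\big(n\binom qm\big)$ and $M=n\binom q{m-1}$, which gives (iv). Here $N$ is unmarked with probability $1/(m+1)$.

**Removal of ties.** Modify each example as follows. With probability $\varepsilon$, independently of the other choices, the first (or only) initial stratum contributes nothing to $I$. Similarly, with probability $\varepsilon$ the new sample is replaced by a uniformly chosen marked $m$-set.

For nonempty $T$ this multiplies $p_T$ by $1-\varepsilon$, except for the single PSUs of $Y'$ in Example 2. Before the modification those PSUs had $p_i=1/(2q)<5/(8q)=\pi_i$. Each $\pi_T$ remains at least $1-\varepsilon$ times its former value. Hence, for small $\varepsilon>0$, we still have $\lambda=1$, together with (iii) and (iv). In addition,
$$\pi_B>p_B\quad\text{for every marked }m\text{-set }B. \tag{C.1}$$
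Each design has changed by at most $\varepsilon$ in total variation, so $\Omega_O\ge U-O(\varepsilon)$. Here and below the implied constants depend only on $m$.

**The ordering keeps the center.** Suppose that a large sample $A$ with center $c$ had associated set $A\setminus\{c\}$. In the notation of (2.4), write this set as $Q\cup\{j\}$, and let $F$ be the pool from which $j$ was chosen. Then $A\subset Q\cup F$, so $c\in F$.

The denominators in (2.4) for both $j$ and $c$ are at least $P(I=A)>0$. By (iii), the ratio for $j$ is at most 1. The set $Q\cup\{c\}$ is marked and its denominator is at most $p_{Q\cup\{c\}}$, so by (C.1) the ratio for $c$ exceeds 1. This contradicts the choice of $j$.

Hence the associated set of every large sample contains its center. It follows that $I^*$ is marked with probability at least $1-\varepsilon$.

**The loss.** If $I^*$ is marked and $N$ is not, then $I^*\not\subset N$. Therefore
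$$E|I^*\cap N|\le U-P(N\text{ unmarked})+\varepsilon .$$
Under the reduced-size procedure, $I$ and $N$ are independent given $I^*$. Summing over the at most $M$ associated sets $J$ of large samples gives
$$E|(I\setminus I^*)\cap N|=\sum_J\sum_BP(N=B\mid I^*=J)\sum_{j\in B\setminus J}P(I=J\cup\{j\},\ I^*=J)\le mMw.$$
Combining these estimates, we obtain
$$\Omega_O-\Omega_R\ge P(N\text{ unmarked})-mMw-O(\varepsilon).$$
Let $q\to\infty$ and $\varepsilon\to0$. Examples 1 and 3 prove (a), and Example 2 proves (b). ∎

## APPENDIX D: PROOF OF THEOREM 5.1

We mix designs of small support, which are obtained by the convexity argument of Wynn (1977). The overlap is then bounded by a standard exponential moment argument, of the kind used for selection bias by Russo and Zou (2016).

Fix $t$ with $1\le t\le m$. The vector $(\pi^0_T)_{|T|=t}$ is a convex combination of the vectors $(\mathbf 1\{T\subset B\})_{|T|=t}$, where $|B|=m$. These vectors all have coordinate sum $\binom mt$, so they lie in an affine space of dimension $\binom nt-1$. By Carathéodory's theorem, there is a design $\mathcal D_t$ with the same inclusion probabilities of order $t$ as the reference design, whose support $\mathcal B_t$ satisfies
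$$|\mathcal B_t|\le\binom nt\le\frac{n^t}{t!}. \tag{D.1}$$
As the sample size is fixed, the inclusion probabilities of lower order agree as well. Let $\mathcal D_0$ select one fixed $m$-set, so that (D.1) also holds for $t=0$.

To select $N$, draw $\tau\in\{0,\dots,m\}$ with $P(\tau\ge t)=r_t$, and then use $\mathcal D_\tau$. This gives $\pi_T\ge r_{|T|}\pi_T^0\ge p_T$, and $\pi_T=\pi_T^0$ when $r_{|T|}=1$.

Fix $b>0$, and for an $m$-set $B$ put
$$V_B=b|I\cap B|-(e^b-1)\sum_{i\in B}p_i .$$
By (5.1),
$$Ee^{b|I\cap B|}=\sum_{T\subset B}(e^b-1)^{|T|}p_T\le\prod_{i\in B}\big(1+(e^b-1)p_i\big),$$
so $Ee^{V_B}\le1$.

Take an optimal joint distribution of $I$ and $N$, and adjoin $\tau$ according to its conditional distribution given $N$. Since $N\in\mathcal B_\tau$, (D.1) gives
$$E\big(n^{-\tau}e^{V_N}\big)\le\sum_{t=0}^mn^{-t}\sum_{B\in\mathcal B_t}Ee^{V_B}\le e.$$
By Jensen's inequality,
$$b\,\Omega_O-(e^b-1)\Omega_I-(E\tau)\ln n\le1.$$
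Since $E\tau=r_1+\dots+r_m$, this is the first inequality in (5.2).

For $0<b<1$ we have $e^b-1\le b/(1-b)$, so the expression in (5.2) is at most $h/b+\Omega_I/(1-b)$. The infimum of the latter over $0<b<1$ is $(\sqrt{\Omega_I}+\sqrt h)^2$. ∎
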